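# Linear Contextual Bandits under Clairvoyant Corruption and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits whose noise has finite $(1+\epsilon)$-th moments, $\epsilon\in(0,1]$, and whose rewards are corrupted by a *clairvoyant* adversary. This adversary sees all the noise, including future noise, before spending its budget $C$. Existing guarantees exclude it, and we show that one step of lookahead and an arbitrarily small budget drive existing robust algorithms to linear regret. We give a deterministic one-pass algorithm whose regret is, with high probability and simultaneously for all corruption sequences,
$$\tilde O\Big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}\Big(\sum_{t}\nu_t^{1+\epsilon}\Big)^{\frac1{1+\epsilon}}+dC+d^2\Big),$$
where $\nu_t$ is the moment bound in round $t$. All three terms are necessary for deterministic algorithms. The first two are necessary even without lookahead. The last is the price of clairvoyance, and it is paid for every $C>0$. Randomized algorithms also pay a polynomial price. The upper bound comes from a reduction to estimation under policies that never look at rewards, and it extends to general function classes.

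## 1 Introduction

In a linear contextual bandit, the learner picks $X_t$ from a decision set in $\mathbb R^d$ and observes $r_t=\langle X_t,\theta^*\rangle+\eta_t+c_t$. The noise $\eta_t$ may be heavy-tailed, and the corruption satisfies $\sum_t|c_t|\le C$. Tani and Futami (2026) handle both difficulties with a per-round cost that does not grow with time.

Like earlier authors, they require $\eta_t$ to have mean zero *conditionally on past corruptions*. This restricts what the adversary may know about future noise, and we call such an adversary *causal*. The strong contamination model of robust statistics has no such restriction: its adversary inspects the whole sample first (Diakonikolas and Kane, 2023). In a bandit problem, an insider who sees outcomes early or an attacker who edits a log before it is replayed is not causal.

Removing the restriction raises two challenges. **First, corruption can steer the learner.** A tiny change to one reward can select a later action whose noise is misleading, so the damage is unrelated to the size of the change. **Second, steering collects outliers.** An adversary that can choose among many trajectories can find one on which rare noise values occur many times.

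We determine what can be achieved against a clairvoyant adversary.

- OFUL, CW-OFUL and CR-Hvt-UCB suffer linear regret for every $C>0$, with two arms and i.i.d. bounded noise (Proposition 3.3).
- Our algorithm, Rounded-UCB, attains the bound in the abstract with amortized $O(d^2)$ updates (Theorem 4.2). For $\epsilon<1$, its noise and corruption terms are smaller than those known against a causal adversary.
- Every deterministic algorithm suffers $\Omega(d^2/\log d)$ regret in a regime where $\tilde O(d)$ is achievable against a causal adversary. Every randomized algorithm suffers $\Omega(d^{4/3}/\log d)$ there (Theorem 4.4). Rounded-UCB is minimax optimal among deterministic algorithms, up to logarithms (Corollary 4.5).
- The upper bound extends to classes of bounded eluder dimension, including generalized linear models (Theorem 4.6).

Section 2 discusses related work, and Section 3 states the problem. Section 4 gives the algorithm and results, Section 5 sketches the proofs, and Section 6 concludes. Complete proofs are in the appendices.

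## 2 Related Work

Write $p=1+\epsilon$ and $\nu=(\nu_1,\dots,\nu_T)$.

| Paper | Adversary | Noise | Cost per round | Regret |
|---|---|---|---|---|
| He et al. (2022) | causal | sub-Gaussian | $O(1)$ | $d\sqrt T+dC$ |
| Wang et al. (2025) | none | $p$-th moment | $O(1)$ | $dT^{1/p-1/2}(\lVert\nu\rVert_2+1)$ |
| Yu et al. (2025) | causal | finite variance | $O(t\log T)$ | $d(\lVert\nu\rVert_2+1+C)$ |
| Tani and Futami (2026) | causal | $p$-th moment | $O(1)$ | $dT^{1/p-1/2}(\lVert\nu\rVert_2+1+C)$ |
| This work | clairvoyant | $p$-th moment | $O(1)$ amortized | $d^{3/2-1/p}\lVert\nu\rVert_p+dC+d^2$ |

*Table 1. Regret omits logarithms. Cost omits the dependence on $d$.*

Bogunovic et al. (2021) prove an $\Omega(dC)$ lower bound. He et al. (2022) match it using uncertainty weights, which we adopt, and Ye et al. (2023) extend these weights to general classes. The "strong" adversary of this literature, as in Di and Gu (2026), sees the current action but not the future.

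Tajdini et al. (2025) obtain $\tilde O(d^{3/2-1/p}T^{1/p})$ for a fixed action set without corruption. Ye et al. (2025) treat general classes with finite variance and no corruption. Our bounds recover both rates, including the additive term of the latter, under clairvoyant corruption.

Two other works weaken the martingale assumption in different ways. Abélès et al. (2025) allow mixing noise. Krishnamurthy et al. (2018) allow action-independent confounding, using random choices that the adversary cannot foresee.

Our reduction uses the description-length principle of adaptive data analysis (Dwork et al., 2015; Kontorovich et al., 2022). The median mechanism of Roth and Roughgarden (2010) gives short descriptions for scalar queries. Lemma D.1 does so for queries whose answers lie in an arbitrary pseudometric space. Salgia and Zhao (2023) show that $O(d\log T)$ bits suffice for a linear bandit on the fixed unit ball. We need a comparable bound when the decision sets, and hence the relevant geometry, change arbitrarily.

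## 3 Problem Setting and Challenges

### 3.1 Problem Setting

**Notation.** Let $T\ge2$, $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. We write $\lfloor z\rceil$ for the integer nearest to $z$. The notation $\tilde O$ hides powers of $\log(dT/\delta)$. All maps are assumed measurable, and ties are broken by a fixed rule.

Before play begins, the environment draws a random table. For each round $t$ and each action sequence, the table specifies a compact decision set $\mathcal X_t(x_{1:t-1})$, a moment bound $\nu_t(x_{1:t})\ge0$ and a noise value $\eta_t(x_{1:t})$. In round $t$ the learner sees $\mathcal X_t$, chooses $X_t\in\mathcal X_t$, and observes $\nu_t$ and
$$r_t=\langle X_t,\theta^*\rangle+\eta_t+c_t .$$

A policy is *blind* if $X_t$ is a function of $\mathcal X_{1:t}$ and $\nu_{1:t-1}$ alone. Corruption has no effect on the actions of a blind policy.

**Assumption 3.1.** Let $\mathcal G_t=\sigma(X_{1:t},\nu_{1:t},\eta_{1:t-1})$. Under every blind policy, $\mathbb E[\eta_t\mid\mathcal G_t]=0$ and $\mathbb E[|\eta_t|^p\mid\mathcal G_t]\le\nu_t^p$, where $p\in(1,2]$.

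**Assumption 3.2.** All actions and $\theta^*$ have Euclidean norm at most $1$.

The table and a sequence $c\in\mathbb R^T$ determine a run and its regret
$$\mathrm{Reg}(T;c)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-X_t,\theta^*\rangle .$$
Call $c$ *admissible* if $\|c\|_1\le C$. The **clairvoyant regret** is
$$\mathrm{Reg}^*_C(T)=\sup_{c\text{ admissible}}\mathrm{Reg}(T;c).$$
The supremum is taken after the table and any random bits of the learner are drawn. Expectations of it are outer expectations. The learner knows $T$, $p$ and the budget $C$. If only a uniform moment bound is known, we use it as $\nu_t$.

The causal model is a special case. Its randomness can be drawn in advance, and its realized corruption is one of the sequences in the supremum. In particular, decision sets may adapt to the past.

### 3.2 Limitations of Existing Work

**Proposition 3.3.** *Let $d=1$, $\mathcal X_t=\{-1,1\}$ and $\theta^*=1$, and let the $\eta_t$ be independent uniform signs. For every $C>0$, each of OFUL (Abbasi-Yadkori et al., 2011), CW-OFUL (He et al., 2022) and CR-Hvt-UCB (Tani and Futami, 2026) has $\mathbb E\,\mathrm{Reg}^*_C(T)\ge(T-1)/2$. This holds whatever corruption level the algorithm is given, and the adversary needs only $\eta_{t+1}$ in round $t$.*

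*Proof.* The two arms have equal bonuses, so each algorithm plays the sign of its estimate $\hat\theta_t$. Its weights and thresholds are deterministic because $|X_t|=1$. When $\hat\theta_t$ and $r_t$ are small, clipping and projection are inactive, and
$$\hat\theta_{t+1}=(1-b_t)\hat\theta_t+b_tX_tr_t,\qquad\hat\theta_1=0,$$
for deterministic $b_t>0$.

If $X_t=-\eta_t$, then $r_t=c_t$. The adversary can then set $\hat\theta_{t+1}=-\rho\eta_{t+1}$ at cost at most $\rho(1+|1-b_t|)/b_t$, which forces $X_{t+1}=-\eta_{t+1}$. For small $\rho>0$ it can do so in every round within budget. The attack starts if $X_1=-\eta_1$, which has probability $1/2$. Each later round then has expected regret $1$. ∎

A natural repair is to update rarely, round the estimates, and take a union bound over trajectories. The usual determinant-doubling rule makes $\tilde O(d)$ updates of $\tilde O(d)$ bits each. The resulting union bound gives only $d^{3/2}\sqrt T$, even for sub-Gaussian noise. To avoid this loss, we describe the *whole run* with $\tilde O(d)$ bits.

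## 4 Method

### 4.1 Our algorithm

Set
$$J=\lceil d\log_2(1+T^3)\rceil,\qquad \ell=\lfloor\log_2J\rfloor+1,\qquad\Gamma=3\sqrt\ell,$$
$$H=6J\ell+2d\log(18dT^3)+2\log(4/\delta),\qquad\kappa=\frac{H}{C+4H}.$$
Both $J$ and $H$ are $\tilde O(d)$.

**Weights.** Let $\bar\nu_t=\max\{\nu_t,1/T\}$, $V_0=I$, and
$$M_t=1+\sum_{s\le t}\bar\nu_s^p,\qquad h_t=M_t^{1/p-1/2}H^{-1/p},\qquad\beta_t=100Hh_t,$$
$$w_t=\min\Big\{\bar\nu_t^{-p},\ \frac{\kappa h_t}{\|X_t\|_{V_{t-1}^{-1}}}\Big\},\qquad V_t=V_{t-1}+w_tX_tX_t^\top.\tag{1}$$
None of these formulas uses the rewards. The sequence $h_t$ is nondecreasing, and
$$Hh_t\ge1,\qquad w_t\le T^2,\qquad w_t\nu_t\le T,\qquad\det V_t\le2^J.\tag{2}$$

**Estimator.** Let $g_s=w_sr_sX_s$. At time $t$, put $\tilde g_s=V_t^{-1/2}g_s/h_t$ and $\mathcal B_t=\{s\le t:\|\tilde g_s\|_2>1\}$. Choose $\omega\in[0,1]^{\mathcal B_t}$ to minimize, up to additive error $1$, the convex function
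$$\Phi_t(\omega)=\lambda_{\max}\Big(\sum_{s\in\mathcal B_t}\omega_s\tilde g_s\tilde g_s^\top\Big)+\sum_{s\in\mathcal B_t}(1-\omega_s).$$
With $\omega_s=1$ for $s\notin\mathcal B_t$, define
$$\hat\theta_t=V_t^{-1}\sum_{s\le t}\omega_sg_s.\tag{3}$$

**Rounding.** The learner acts on a rounded estimate $\bar\theta_t$, built from at most $J$ linear measurements of the estimates (3). A measurement is added when $V_t$ doubles in some direction. Older measurements are refreshed on a binary-counter schedule, as in Dwork et al. (2010).

**Algorithm 1 (Rounded-UCB).** Initialize $U=I$, $j=0$ and $\bar\theta_0=0$. For $t=1,\dots,T$:

1. Play $X_t=\arg\max_{x\in\mathcal X_t}\big\{\langle x,\bar\theta_{t-1}\rangle+\Gamma\beta_{t-1}\|x\|_{V_{t-1}^{-1}}\big\}$.
2. Observe $r_t$ and $\nu_t$, and update (1).
3. While $V_t\not\prec2U$:
   - Find $v$ with $V_tv=\mu Uv$, $\mu\ge2$ and $\|v\|_U=1$.
   - Set $j\leftarrow j+1$, $u_j=Uv$ and $U\leftarrow U+u_ju_j^\top$.
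   - Let $b$ be the largest power of two dividing $j$, and let $\gamma=\beta_t/\sqrt b$.
   - For $j-b<i\le j$, set $y_i\leftarrow\gamma\lfloor\langle u_i,\hat\theta_t\rangle/\gamma\rceil$.
4. Set $\bar\theta_t=U^{-1}\sum_{i\le j}y_iu_i$.

The estimate $\hat\theta_t$ is computed, and $\bar\theta_t$ changes, only when the loop in step 3 is entered.

**Lemma 4.1.** *With probability at least $1-\delta$, we have $\|\bar\theta_t-\theta^*\|_{V_t}\le\Gamma\beta_t$ for all $t\le T$ and all admissible $c$.*

### 4.2 Regret guarantee

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all admissible $c$ simultaneously,*
$$\mathrm{Reg}(T;c)\le2J+200\Gamma\Big(\sqrt J\,H^{1-1/p}M_T^{1/p}+J(C+4H)\Big)=\tilde O\big(d^{3/2-1/p}\|\nu\|_p+dC+d^2\big).$$
*Here $\nu$ is the sequence observed in the run with corruption $c$. On the same event, the algorithm stores $O(dH)$ observations. Apart from the maximization in step 1, it uses $O(d^2T)+\mathrm{poly}(H)$ arithmetic operations.*

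The proof is in Appendix B.

**Remark 4.3.** We have $\|\nu\|_p\le T^{1/p-1/2}\|\nu\|_2$ and $3/2-1/p\le1$. Thus the first two terms never exceed those of Tani and Futami (2026), and both are polynomially smaller when $p<2$.

For $p=2$, $\|\nu\|_2\le1$ and $C\le1$, their deterministic algorithm has regret $\tilde O(d)$ against a causal adversary. No algorithm achieves this against a clairvoyant one.

**Theorem 4.4.** *Let $d$ exceed an absolute constant, let $T\ge d^4$, and let $p\in(1,2]$. Consider environments that satisfy Assumptions 3.1 and 3.2 with $\|\nu\|_p\le1$.*

*(a) For every $C>0$ and every deterministic algorithm, one of them has $\mathbb E\,\mathrm{Reg}_C^*(T)=\Omega(d^2/\log d)$.*

*(b) For $1\le C\le d$ and every randomized algorithm, one of them has $\mathbb E\,\mathrm{Reg}_C^*(T)=\Omega(d^{4/3}C^{1/3}/\log d)$.*

**Corollary 4.5.** *Let $d$ and $T$ be as in Theorem 4.4, and let $C>0$ and $B\ge1$. Over environments with $\|\nu\|_p\le B$ on every run, the minimax expected clairvoyant regret of deterministic algorithms is*
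$$\tilde\Theta\big(\min\{T,\ d^{3/2-1/p}B+dC+d^2\}\big).$$

Both results are proved in Appendix C. The noise in these lower bounds depends on the history, as the conditional moment assumption permits.

Finally, suppose that the mean reward is $f^*(X_t)$, where $f^*$ belongs to a finite class $\mathcal F$ of at least two functions with values in $[-1,1]$. Define
$$\|f\|_t^2=\sum_{s\le t}w_sf(X_s)^2,\qquad D_t(x)=\max_{f,g\in\mathcal F}\frac{|f(x)-g(x)|}{\sqrt{1+\|f-g\|_{t-1}^2}}.$$
Let $d_{\mathcal F}\ge1$ bound $\sum_t\min\{1,w_tD_t(X_t)^2\}$ for all action sequences and all weights in $(0,T^2]$. This is the weighted eluder dimension used by Ye et al. (2025).

**Theorem 4.6.** *Under Assumption 3.1, there is a deterministic algorithm such that, with probability at least $1-\delta$, for all admissible $c$,*
$$\mathrm{Reg}(T;c)=\tilde O\Big(\sqrt{d_{\mathcal F}}\,(\log|\mathcal F|)^{1-1/p}\|\nu\|_p+d_{\mathcal F}C+d_{\mathcal F}\log|\mathcal F|\Big).$$
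*Here $\tilde O$ hides powers of $\log(T/\delta)$ and $\log\log|\mathcal F|$.*

The proof is in Appendix D. An infinite class can be replaced by a uniform $1/T$-cover, since the approximation error is a corruption of total size at most $1$. For generalized linear models whose link has derivative between two positive constants, both $d_{\mathcal F}$ and $\log|\mathcal F|$ are then $\tilde O(d)$.

## 5 Proof Sketch

**Upper bound.** As long as the estimates (3) are accurate, each integer computed in step 3 is close to the one that $\theta^*$ would give. The differences form a short integer vector, for which there are only $e^{\tilde O(d)}$ possibilities. Each possibility defines a blind policy. Whatever the adversary does, the learner therefore follows one policy from a fixed list.

It remains to estimate accurately under each blind policy, with failure probability $e^{-\tilde O(d)}$ and uniformly over corruptions. Clipping $\langle v,g_s\rangle$ separately for each direction $v$ achieves this. The weights in (3) approximate all these clipped sums at once. An induction then shows that accuracy keeps the learner on the list, and the list preserves accuracy.

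**Lower bound.** A learner with small regret must react to the reward in every direction that it may be offered. For each direction in a three-dimensional block, there is thus a plane of parameters across which its actions change. Thin slabs around these planes cover a constant fraction of the ball, however thin they are. Using $\Theta(d)$ blocks, an arbitrarily small budget reaches $2^{\Omega(d)}$ different histories. After one of them, the noise hides the best of $\Theta(d)$ arms for $\Omega(d/\log d)$ consecutive pulls.

## 6 Conclusion

Existing robust optimistic algorithms rely on the adversary's ignorance of future noise. Rounded-UCB does not, and it attains the optimal noise and corruption terms. For deterministic algorithms, clairvoyance costs an additive $\tilde\Theta(d^2)$.

Two questions remain open. For randomized algorithms, we locate the extra term only between $d^{4/3}C^{1/3}$ and $d^2$. For general classes, our algorithm enumerates $\mathcal F$, and we do not know an oracle-efficient version.

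## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Abélès, E. Clerico, H. Flynn, G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math., 1977.
- J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. Ann. Statist., 2022.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
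- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. ICML, 2022.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
- J. M. Marstrand. Packing planes in $\mathbb R^3$. Mathematika, 1979.
- A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.
- S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.
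- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
- J. Wang, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. ICML, 2025.
- C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.
- Q. Yu, E. Baek, X. Li, Q. Sun. Corruption-robust variance-aware algorithms for generalized linear bandits under heavy-tailed rewards. UAI, 2025.

## Appendix A. Analysis for the Confidence Interval

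### A.1 Key Lemmas

A *rounding scheme* on a set $\Theta$ works in rounds. In round $t$ it receives a query $q_t$, which specifies a pseudometric $\rho_t$ on $\Theta$, and an estimate $\hat\theta_t$. It returns $\bar\theta_t\in\Theta$. The estimate is *accurate* if $\rho_t(\hat\theta_t,\theta^*)\le1$. A *script* is a map from finite sequences of queries to $\Theta$.

**Definition A.1.** A scheme is *$(\Gamma,K)$-stable* if, for each $\theta^*$, there is a list of at most $K$ scripts with the following property. Whenever $\hat\theta_1,\dots,\hat\theta_t$ are accurate:

- $\rho_t(\bar\theta_t,\theta^*)\le\Gamma$;
- some script on the list maps $q_{1:s}$ to $\bar\theta_s$ for every $s\le t$.

**Lemma A.2 (Transfer).** *Consider a learner that uses a $(\Gamma,K)$-stable scheme, where*

- *$q_t$ is a function of $(X_{1:t},\nu_{1:t})$;*
- *$\hat\theta_t$ is a function of $(X_{1:t},\nu_{1:t},r_{1:t})$;*
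- *$X_t$ is a function of $(\mathcal X_t,X_{1:t-1},\nu_{1:t-1},\bar\theta_{t-1})$, with $\bar\theta_0$ fixed.*

*Suppose that under each blind policy, with probability at least $1-\delta/K$, the estimates are accurate for all $t$ and all admissible $c$. Then, with probability at least $1-\delta$, the learner has $\rho_t(\bar\theta_t,\theta^*)\le\Gamma$ for all $t$ and all admissible $c$.*

*Proof.* Replacing the scheme by a script turns the learner into a blind policy. With probability at least $1-\delta$, the accuracy events of all the listed policies hold. Fix such a table and an admissible $c$.

Suppose the learner's estimates before round $t$ are accurate. Some listed script then reproduces $\bar\theta_1,\dots,\bar\theta_{t-1}$. Round by round, its blind policy sees the same decision sets and plays the same actions $X_1,\dots,X_t$. Under the same $c$, it also receives the same rewards. Hence the learner's $\hat\theta_t$ equals that policy's estimate and is accurate. Induction and stability finish the proof. ∎

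**Lemma A.3 (Rounding).** *Take $q_t=(V_t,\beta_t)$ and $\rho_t(\theta,\theta')=\|\theta-\theta'\|_{V_t}/\beta_t$. For $\|\theta^*\|_2\le1$, steps 3 and 4 of Algorithm 1 form a $(3\sqrt\ell,12^{J\ell})$-stable scheme. The loop runs at most $J$ times in total.*

**Lemma A.4 (Estimation).** *Under any blind policy, with probability at least $1-4(9HT^3)^de^{-H}$, for all $t\le T$ and all admissible $c$,*
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t,\qquad\min_\omega\Phi_t(\omega)\le88H,\qquad|\mathcal B_t|\le88dH.$$

### A.2 Proof of Lemma A.3

**Number of iterations.** In coordinates where $U=I$, an iteration adds $vv^\top$ for a unit eigenvector $v$ of $V_t$ with eigenvalue at least $2$. It therefore preserves $U\preceq V_t$ and doubles $\det U$. By (2), $j\le J$. On leaving the loop, $U\preceq V_t\prec2U$.

**Error.** When a block of $b$ indices is written at time $t$, accuracy gives
$$\sum_{i\in\text{block}}\langle u_i,\hat\theta_t-\theta^*\rangle^2\le\|\hat\theta_t-\theta^*\|_{V_t}^2\le\beta_t^2.\tag{4}$$
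Rounding adds an error of Euclidean norm at most $\gamma\sqrt b/2=\beta_t/2$. So the errors $e_i=y_i-\langle u_i,\theta^*\rangle$ have norm at most $3\beta_t/2$ on the block.

The binary expansion of $j$ partitions $[j]$ into at most $\ell$ blocks, each written in one iteration and untouched since. As $\beta_t$ is nondecreasing, $\|e\|_2^2\le\frac94\ell\beta_t^2$.

Let $A=[u_1,\dots,u_j,I]$ and $z=(e,-\theta^*)$. Then $U=AA^\top$ and $\bar\theta_t-\theta^*=U^{-1}Az$. Since $A^\top U^{-1}A$ is an orthogonal projection,
$$\|\bar\theta_t-\theta^*\|_{V_t}^2\le2\|z\|_2^2\le\tfrac92\ell\beta_t^2+2\le9\ell\beta_t^2.$$

**Scripts.** The vectors $u_i$, the writing times and the grid sizes depend only on the queries. The total number of writes is at most $\sum_{k<\ell}2^k\lfloor J/2^k\rfloor\le n:=J\ell$. Record each write by the integer
$$\lfloor\langle u_i,\hat\theta_t\rangle/\gamma\rceil-\lfloor\langle u_i,\theta^*\rangle/\gamma\rceil.$$
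By (4) and Cauchy–Schwarz, the absolute values of these integers sum to at most $\sqrt b\,\beta_t/\gamma+b=2b$ over a block.

After padding with zeros, the record is a vector $m\in\mathbb Z^n$ with $\|m\|_1\le2n$. Together with $\theta^*$ and the queries, it determines every output, so each such $m$ defines a script. Their number is at most
$$2^{2n}\sum_{m\in\mathbb Z^n}2^{-\|m\|_1}=12^n.\qquad∎$$

### A.3 Proof of Lemma A.4

Let $\psi(z)=\max\{-1,\min\{z,1\}\}$, and let $\mu_s\in[-1,1]$ be the mean reward of $X_s$.

**Lemma A.5.** *Fix a blind policy and $\mathcal G_s$-measurable numbers $a_s$. Put $A_t=\sum_{s\le t}|a_s|^p\nu_s^p$. With probability at least $1-3e^{-H}$, every $t$ with $\max_{s\le t}|a_s|\le1/2$ satisfies*
$$\Big|\sum_{s\le t}\big(\psi(a_s(\mu_s+\eta_s))-a_s\mu_s\big)\Big|\le H+3A_t,\qquad\sum_{s\le t}\psi(a_s\eta_s)^2\le H+2A_t.$$

*Proof.* Replace $a_s$ by $0$ when $|a_s|>1/2$. Let $z=a_s\eta_s$ and $Y=\psi(a_s\mu_s+z)-a_s\mu_s$. Then $Y$ is $z$ clipped to an interval that contains $[-\frac12,\frac12]$ and lies in $[-\frac32,\frac32]$. Hence
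$$Y^2\le\tfrac32|z|^p,\qquad|Y-z|\le(|z|-\tfrac12)_+\le|z|^p.$$
Since $e^x\le1+x+x^2$ for $|x|\le3/2$, we get $e^{\pm Y}\le1\pm z+3|z|^p$. Also $e^{\psi(z)^2}\le1+2|z|^p$. Take conditional expectations, and apply Ville's inequality to the three resulting exponential supermartingales. ∎

**Step 1: Test directions.** Let $a_s(v)=w_s\langle v,X_s\rangle$ and $\mathcal E_t=\{v:\|v\|_{V_t}\le1/h_t\}$. For $v\in\mathcal E_t$ and $s\le t$, (1) and (2) give
$$\|v\|_2\le H,\qquad|a_s(v)|\le\kappa\le\tfrac14.\tag{5}$$
Since $w_s\le\bar\nu_s^{-p}$, Hölder's inequality gives
$$\sum_{s\le t}|a_s(v)|^p\nu_s^p\le\sum_{s\le t}\big(w_s\langle v,X_s\rangle^2\big)^{p/2}(\bar\nu_s^p)^{1-p/2}\le h_t^{-p}M_t^{1-p/2}=H.\tag{6}$$

**Step 2: An event that does not involve $c$.** Let $\iota=1/(4T^3)$. Take an $\iota$-net of the Euclidean ball of radius $H$ with at most $(9HT^3)^d$ points. Apply Lemma A.5 to $a_s(v_0)$ for each net point $v_0$.

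Also let $\zeta_s=\min\{2,\iota w_s(1+|\eta_s|)\}$. By (2), $\mathbb E[\zeta_s\mid\mathcal G_s]\le1/(2T)$. Since $e^{\zeta_s}\le1+4\zeta_s$, we have $\mathbb E\exp(\sum_s\zeta_s)\le e^2$. So $\sum_s\zeta_s\le H+2\le2H$ with probability at least $1-e^{-H}$.

These events hold together with the probability stated in the lemma. The remaining steps are deterministic.

**Step 3: Clipped sums.** Fix $t$, an admissible $c$, a vector $v\in\mathcal E_t$, and a net point $v_0$ within $\iota$ of $v$. By (2), (5), (6) and Minkowski's inequality,
$$|a_s(v_0)|\le\tfrac12,\qquad\sum_{s\le t}|a_s(v_0)|^p\nu_s^p\le(H^{1/p}+\tfrac14)^p\le2H,\qquad\sum_{s\le t}|a_s(v)-a_s(v_0)|\le\tfrac14.$$
Since $|\psi(x)-\psi(y)|\le\min\{2,|x-y|\}$, each of
$$|\psi(a_s(v)r_s)-\psi(a_s(v_0)(\mu_s+\eta_s))|,\qquad|\psi(a_s(v)(\eta_s+c_s))-\psi(a_s(v_0)\eta_s)|$$
is at most $\kappa|c_s|+\zeta_s$. These bounds sum to at most $3H$.

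We have $\sum_{s\le t}a_s(v)\mu_s=v^\top V_t\theta^*-\langle v,\theta^*\rangle$ and $|\langle v,\theta^*\rangle|\le H$. Therefore
$$\Big|\sum_{s\le t}\psi(\langle v,g_s\rangle)-v^\top V_t\theta^*\Big|\le3H+7H+\tfrac14+H=11H+\tfrac14.\tag{7}$$

If $s\in\mathcal B_t$, then $1<\|\tilde g_s\|_2\le\kappa|r_s|$. Thus $|r_s|>4$, and so $|r_s|\le\frac43|\eta_s+c_s|$. Using $|\psi(x)^2-\psi(y)^2|\le2|\psi(x)-\psi(y)|$, we obtain
$$\sum_{s\in\mathcal B_t}\psi(\langle v,g_s\rangle)^2\le2\sum_{s\le t}\psi(a_s(v)(\eta_s+c_s))^2\le2(5H+6H)=22H.\tag{8}$$

**Step 4: The convex program.** We use Gaussian rounding and duality, as in Depersin and Lecué (2022) and Diakonikolas et al. (2020). By (8) and scaling, every $u\in\mathbb R^d$ satisfies
$$\sum_{s\in\mathcal B_t}\psi(\langle u,\tilde g_s\rangle)^2\le22H(1+\|u\|_2^2).$$
Take $u\sim N(0,Q)$, where $Q\succeq0$ has trace $1$. A standard normal $\xi$ has $\mathbb E\min\{1,\xi^2\}>1/2$, so taking expectations gives
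$$\sum_{s\in\mathcal B_t}\min\{1,\tilde g_s^\top Q\tilde g_s\}\le88H.$$
The choice $Q=I/d$ gives $|\mathcal B_t|\le88dH$. The minimax theorem gives
$$\min_\omega\Phi_t(\omega)=\max_Q\min_\omega\sum_{s\in\mathcal B_t}\big(\omega_s\tilde g_s^\top Q\tilde g_s+1-\omega_s\big)\le88H.$$

**Step 5: The estimation error.** For $\omega\in[0,1]$ and real $z$, we have $|\omega z-\psi(z)|\le\omega z^2+1-\omega$. For $s\notin\mathcal B_t$, we have $\omega_s=1$ and $|\langle v,g_s\rangle|\le1$. Hence
$$\Big|v^\top V_t\hat\theta_t-\sum_{s\le t}\psi(\langle v,g_s\rangle)\Big|\le\Phi_t(\omega)\le88H+1.$$
With (7), this gives $|v^\top V_t(\hat\theta_t-\theta^*)|\le100H$ for all $v\in\mathcal E_t$. Equivalently, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$. ∎

### A.4 Proof of Lemma 4.1

Since $d\log(H/2d)\le H/2$, the definition of $H$ gives
$$4(9HT^3)^de^{-H}\le\delta e^{-3J\ell}\le\delta/12^{J\ell}.$$
Combine Lemmas A.2, A.3 and A.4. The case $t=0$ holds because $\beta_0\ge1$. ∎

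## Appendix B. Regret Analysis

We prove Theorem 4.2. Work on the event used to prove Lemma 4.1, and fix an admissible $c$.

**Regret.** By optimism, round $t$ has regret at most $\min\{2,2\Gamma\beta_t\|X_t\|_{V_{t-1}^{-1}}\}$. Let $z_t=w_t\|X_t\|_{V_{t-1}^{-1}}^2$. Then
$$\sum_t\min\{1,z_t\}\le\sum_t\log_2(1+z_t)=\log_2\det V_T\le J.$$
Split the rounds into three groups.

- Rounds with $z_t>1$ contribute at most $2J$.
- Among the other rounds, those with $w_t=\bar\nu_t^{-p}$ have $\|X_t\|_{V_{t-1}^{-1}}=\sqrt{z_t\bar\nu_t^p}$. By Cauchy–Schwarz, they contribute at most $2\Gamma\beta_T\sqrt{JM_T}=200\Gamma\sqrt JH^{1-1/p}M_T^{1/p}$.
- The remaining rounds have $\|X_t\|_{V_{t-1}^{-1}}=z_t/(\kappa h_t)$. They contribute at most $200\Gamma HJ/\kappa=200\Gamma J(C+4H)$.

Summing gives the explicit bound. The simplified form follows from $M_T^{1/p}\le2+\|\nu\|_p$.

**Computation.** By the proof of Lemma A.2, every prefix of the run coincides with a prefix of a listed blind run. So all the conclusions of Lemma A.4 hold along the run.

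Maintain $\sum_sg_s$ and a buffer containing $\mathcal B_t$. Since $\|g_s\|_{V_t^{-1}}/h_t$ is nonincreasing in $t$, an index that leaves $\mathcal B_t$ never returns. Purging the buffer whenever its size exceeds $176dH$ costs $O(d^2)$ per round, amortized.

The condition $V_t\prec2U$ is equivalent to $w_t\|X_t\|^2_{(2U-V_{t-1})^{-1}}<1$. Both this inverse and $V_t^{-1}$ are maintained by rank-one updates in $O(d^2)$ operations.

All other work occurs in the at most $J$ iterations of the loop. We count an eigendecomposition as $O(d^3)$ operations. Minimizing $\Phi_t$ is a semidefinite program with $O(dH)$ variables. A point with $\|\tilde g_s\|_2^2>2d(88H)^2$ has optimal weight at most $1/(176dH)$, so setting all such weights to zero costs at most $1/2$. The remaining program has size and entries polynomial in $H$, and is solved to accuracy $1/2$ in $\mathrm{poly}(H)$ operations. ∎

## Appendix C. Lower Bounds

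Let $k=\lfloor d/4\rfloor$. The environments for Theorem 4.4 have two stages. The first has no noise, has $\nu_t=0$, and uses at most $3k$ coordinates. The second uses $k$ other coordinates. Any remaining rounds have decision set $\{0\}$.

### C.1 Many reachable histories force large regret

Given $N$, let $m=\lfloor\log(N/3)/(2\log d)\rfloor$ and $q=d^{-2}$. In both applications, $1\le m\le d$.

The second stage offers $k$ orthonormal arms for $\lfloor km/4\rfloor$ rounds. One arm $j^*$ has mean $1/2$, and the others have mean $0$. For each first-stage action history $a$, the table contains independent Bernoulli$(q)$ variables $Z_{a,1},\dots,Z_{a,m}$. After history $a$, the $i$-th pull of $j^*$, for $i\le m$, has noise
$$\frac{q-Z_{a,i}}{2(1-q)}.$$
All other noise is zero.

This noise has mean zero and $p$-th absolute moment at most $q$. We set $\nu_t^p=q$ throughout the second stage. Then Assumption 3.1 holds and $\|\nu\|_p\le1$.

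**Lemma C.1.** *Fix a deterministic learner and a first stage in which admissible corruptions produce at least $N$ distinct action histories. If $j^*$ is uniform on $[k]$, then $\mathbb E\,\mathrm{Reg}_C^*(T)\ge km/32$.*

*Proof.* Fix one corruption for each reachable history. Since $Nq^m\ge3$, with probability at least $1-e^{-3}$ some reachable $a$ has $Z_{a,1}=\dots=Z_{a,m}=1$. The adversary selects the first such history. This choice is independent of $j^*$, and it makes the first $m$ pulls of $j^*$ pay $0$.

Consider the learner's second-stage actions when all rewards are $0$. At most $k/4$ arms are pulled more than $m$ times. With probability at least $3/4$, the arm $j^*$ is not among them, and these are the learner's actual actions. Its regret is then at least $(\lfloor km/4\rfloor-m)/2$, which is at least $km/16$ for $k\ge16$. ∎

### C.2 Proof of Theorem 4.4(a)

Choose $\gamma\le\min\{1/4,C/(2T)\}$ with $1/\gamma$ an integer. The next lemma is a discrete form of Marstrand's (1979) theorem on planes. We prove it by the second-moment argument of Córdoba (1977).

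**Lemma C.2.** *There is a finite set $\mathcal U$ of unit vectors in $\mathbb R^3$ with the following property. For any numbers $b_u\in[-\frac12,\frac12]$, the slabs*
$$S_u=\{\vartheta:\|\vartheta\|_2\le1,\ |\langle u,\vartheta\rangle-b_u|\le\gamma\},\qquad u\in\mathcal U,$$
*cover at least $1/20$ of the volume of the unit ball.*

*Proof.* Independent uniform directions satisfy $\mathbb E[1/\sin\angle(u,v)]=\pi/2$. So some set of $1/\gamma$ directions has $\sum_{u\ne v}1/\sin\angle(u,v)\le\pi/(2\gamma^2)$. The volumes satisfy
$$2\gamma\le|S_u|\le2\pi\gamma,\qquad|S_u\cap S_v|\le\frac{8\gamma^2}{\sin\angle(u,v)}.$$
By Cauchy–Schwarz,
$$\Big|\bigcup_uS_u\Big|\ge\frac{(\sum_u|S_u|)^2}{\sum_{u,v}|S_u\cap S_v|}\ge\frac4{6\pi}\ge\frac1{20}\cdot\frac{4\pi}3.\qquad∎$$

The first stage has $k$ blocks of $n=d^3$ rounds. Block $i$ uses three fresh coordinates, on which $\theta^*$ equals $\Delta\vartheta_i$. Here $\Delta=d^{-1/2}$ and $\|\vartheta_i\|_2\le1$. Thus $\|\theta^*\|_2\le1$, and both stages fit in $d^4$ rounds.

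We choose the $\vartheta_i$ and the decision sets inductively. We maintain a finite set of *nodes*: observed histories with distinct action sequences, each reachable with $|c_t|\le2\gamma$ in every round. Such corruptions are admissible. Initially the only node is the empty history.

Consider block $i$, a node $o$ and a direction $u\in\mathcal U$. Let $A(o,u,y)$ be the learner's action sequence in this block if it is offered $\{u,-u\}$ throughout and observes rewards $\Delta y\langle X_t,u\rangle$.

Suppose first that $A(o,u,-\frac12)=A(o,u,\frac12)$ for some $o$ and $u$. Then one of the choices $\vartheta_i=\pm u/2$ gives regret at least $n\Delta/2\ge d^2/2$ after $o$, and the theorem holds.

Otherwise, divide $[-\frac12,\frac12]$ into steps of length $\gamma$. For every $o$ and $u$, some grid point $b_{o,u}$ satisfies
$$A(o,u,b_{o,u})\ne A(o,u,b_{o,u}+\gamma).$$
By Lemma C.2 and averaging over the ball, we can choose $\vartheta_i$ so that at least $1/20$ of the nodes have a direction $u$ with $|\langle u,\vartheta_i\rangle-b_{o,u}|\le\gamma$.

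At each such node, offer $\{u,-u\}$. The adversary can present either $b_{o,u}$ or $b_{o,u}+\gamma$ with $|c_t|\le2\gamma$. The node thus has two children with different action sequences. After every other action history, offer $\{0\}$, so that each other node has one child. Since nodes have distinct action sequences, these decision sets are functions of past actions alone.

After $k$ blocks there are at least $N=1.05^k$ nodes. Lemma C.1 applies with $m=\Omega(d/\log d)$, and some value of $j^*$ attains its bound. ∎

### C.3 Proof of Theorem 4.4(b)

Set
$$s=\lfloor(Ck/32)^{1/3}\rfloor,\qquad g=\lfloor k/(8s)\rfloor,\qquad\Delta=1/\lceil\sqrt d\rceil.$$
For large $d$, the integer $s$ is large and $g\ge k/(16s)$. Let $G$ consist of $g+1$ equally spaced points from $-1$ to $1$.

The first stage has $k$ blocks. Block $i$ offers $\{e_i,-e_i\}$ for $s/\Delta$ rounds. We take $\theta_i^*=\Delta y_i$, with the $y_i$ independent and uniform on $G$. This distribution does not depend on the learner, so we may fix the learner's random bits.

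At the start of a block, let $A(y)$ be the action sequence that the learner would play if the rewards corresponded to $y\in G$. There are two cases.

- If $A$ is constant on $G$, then with probability at least $1/4$ we have $|y_i|\ge1/2$, with sign opposite to at least half of the actions. The block then has regret at least $s/2$.
- Otherwise, with probability at least $1/g$, the point $y_i$ has a grid neighbor $y'$ with $A(y')\ne A(y_i)$. Call this a *fork*, and fix one such neighbor.

Consider an adversary that, at each of the first $s$ forks, presents $y_i$ or $y'$ according to a fair coin. It corrupts nothing else. Its total cost is at most $2s^2/g\le32s^3/k\le C$.

One of the two cases occurs in at least $k/2$ blocks. By binomial domination and Chernoff's bound, the run has $s$ forks or regret at least $ks/32$, except with probability $e^{-9s/8}+e^{-k/64}\le0.1$. So with probability at least $0.8$ over $(y_i)$, this event has conditional probability at least $1/2$.

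For such $(y_i)$, either some admissible corruption gives regret at least $ks/32$, or the runs with $s$ forks have total probability at least $1/2$. Each of those runs has probability $2^{-s}$, and their action histories are distinct. In the second case, Lemma C.1 therefore applies with $N=2^{s-1}$.

In both cases the expected clairvoyant regret is $\Omega(ks/\log d)$. Average over the learner's random bits, and then fix $(y_i)$ and $j^*$. ∎

### C.4 Proof of Corollary 4.5

The upper bound follows from Theorem 4.2 with $\delta=1/T$ and from $\mathrm{Reg}\le2T$. Theorem 4.4(a) gives the term $d^2$.

The term $\min\{T,dC\}$ matters only for $C\ge1$ and is due to Bogunovic et al. (2021). It also follows from the last paragraph of the proof of Lemma C.1. Omit the first stage and the noise, and let the adversary erase the first $m=\lfloor\min\{2C,4T/k\}\rfloor$ rewards of $j^*$.

The noise term needs no corruption. Set
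$$\nu_t=\nu_0=BT^{-1/p},\quad q=\frac d{16T},\quad b=\frac{\nu_0q^{1-1/p}}2,\quad\rho=\min\Big\{1,\ b\sqrt{\frac d{4\log(32T)}}\Big\}.$$
Let $\mathcal X_t$ be the unit ball, and draw $\theta^*$ uniformly from the sphere of radius $\rho$. Let the $\xi_t$ be independent Bernoulli$(q)$ variables, and let $P_t$ project onto the span of $\{X_s:s<t,\ \xi_s=1\}$. Put
$$W_t=\langle X_t,(I-P_t)\theta^*\rangle,\qquad\eta_t=W_t(\xi_t/q-1)\,\mathbf 1\{|W_t|\le b\}.$$
For each $\theta^*$, this noise has conditional mean zero and conditional $p$-th moment at most $2b^pq^{1-p}\le\nu_0^p$.

First drop the indicator. The reward is then $\langle X_t,P_t\theta^*\rangle+\xi_tW_t/q$. Condition on $\xi$ and on the values $\langle X_s,\theta^*\rangle$ with $s<t$ and $\xi_s=1$. These determine $X_t$, and $(I-P_t)\theta^*$ is conditionally uniform on a sphere in $\ker P_t$. In particular, $\mathbb EW_t=0$.

By rotational invariance, the coordinates of $\theta^*$ in an adaptively chosen orthonormal basis are again uniform on the sphere. Hence
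$$\mathbb E\|P_t\theta^*\|_2^2\le\rho^2qT/d=\rho^2/16.$$
So $\mathbb E\langle X_t,\theta^*\rangle\le\rho/4$, and the expected regret is at least $3\rho T/4$.

The rank of $P_T$ exceeds $d/2$ with probability at most $1/8$. While the rank is at most $d/2$, the spherical cap bound shows that $|W_t|>b$ has conditional probability at most $2e^{-db^2/(4\rho^2)}\le1/(16T)$. Restoring the indicator therefore changes the run with probability at most $3/16$.

Since regret lies in $[0,2\rho T]$, its expectation remains at least
$$\tfrac38\rho T=\Omega\big(\min\{T,\ d^{3/2-1/p}B/\sqrt{\log T}\}\big).$$
Some fixed $\theta^*$ attains this bound. ∎

## Appendix D. General Function Classes

### D.1 Rounding in arbitrary pseudometrics

**Lemma D.1.** *Let $n=\lceil\log_2|\mathcal F|\rceil$ and $L=\lceil\log_2n\rceil+1$. There is a $(2L+2,\ 2(32TL)^n)$-stable rounding scheme on $\mathcal F$ for arbitrary sequences of $T$ pseudometrics.*

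*Proof.* We combine halving with a choice of radius in the style of region growing (Leighton and Rao, 1999). The scheme keeps a set $\mathcal D$, initially $\mathcal F$. In round $t$ it repeats the following steps.

1. For each $k=0,\dots,L$, cover $\mathcal D$ greedily by closed $\rho_t$-balls of radius $2k$, with centers $f_{k,1},f_{k,2},\dots\in\mathcal F$. Each ball covers as many uncovered points as possible.
2. Let $I_k$ be the least $i$ with $\rho_t(f_{k,i},\hat f_t)\le2k+1$.
3. If $I_L=1$, return $f_{L,1}$ and end the round.
4. Otherwise take the largest $k\in[L]$ with $I_{k-1}\le I_k^2$. Record the message $(t,k,I_{k-1},I_k)$, and replace $\mathcal D$ by
$$\big\{f\in\mathcal D:\ \rho_t(f,f_{k-1,I_{k-1}})\le2k,\ \text{ and }\ \rho_t(f,f_{k,i})>2k\text{ for all }i<I_k\big\}.$$

If a required index does not exist, the scheme returns a fixed element. Assume from now on that the estimates are accurate.

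**The steps are well defined.** While $f^*\in\mathcal D$, some ball of each cover contains $f^*$, so every $I_k$ exists. If step 4 found no $k$, then $I_0>2^{2^L}\ge|\mathcal F|$, which is impossible. Maximality of $k$ gives $I_k\ge I_L\ge2$.

**The output is accurate.** By the triangle inequality, $f^*$ is within $2(k-1)+2=2k$ of $f_{k-1,I_{k-1}}$. By minimality of $I_k$, it is farther than $2k$ from each $f_{k,i}$ with $i<I_k$. So $f^*$ is never removed. The element returned in step 3 is within $2L+2$ of $f^*$.

**Each message shrinks $\mathcal D$.** The new set lies in one ball of radius $2k$ and avoids the first $I_k-1$ greedy balls. It is therefore no larger than the set newly covered by the $I_k$-th ball. Greedy gains are nonincreasing, so its size is at most $|\mathcal D|/I_k$. Over the whole run, the product of the recorded values $I_k$ is thus at most $2^n$, and there are at most $n$ messages.

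**There are few scripts.** The queries and messages determine all outputs, so each message sequence defines a script. Give the message $(t,k,i',i)$, with $i\ge2$ and $i'\le i^2$, weight $1/(2TLi^4)$. These weights sum to less than $1/2$. Their products, summed over all finite message sequences, total at most $2$. Every sequence that can occur has product weight at least $(2TL)^{-n}2^{-4n}$. Hence there are at most $2(32TL)^n$ of them. ∎

### D.2 Proof of Theorem 4.6

Let $(\Gamma,K)$ be given by Lemma D.1. Choose $H\ge2$ with $H=\tilde O(\log|\mathcal F|)$ and
$$3|\mathcal F|^2\log_2(12HT^3)\,e^{-H}\le\delta/K.$$
Define $\kappa$, $M_t$, $h_t$, $\beta_t$ and $w_t$ as in Section 4.1, with $D_t(X_t)$ in place of $\|X_t\|_{V_{t-1}^{-1}}$.

Set $\rho_t(f,g)=\|f-g\|_t/\beta_t$ while $M_t\le T^2$, and set $\rho_t\equiv0$ afterwards. The claimed regret bound is trivial on runs with $M_T>T^2$.

**Estimator.** For each pair $f,g\in\mathcal F$, let $i\ge0$ be the least integer with
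$$2^{-i}Hh_t\sqrt{1+\|f-g\|_t^2}\le1.$$
The left side is at least $1/2$, because $Hh_t\ge1$. Call $v=2^{-i}H(f-g)$ a *test* at time $t$. Let $\hat f_t$ minimize, over $f\in\mathcal F$,
$$\max_{\text{tests }v}\Big|\sum_{s\le t}\psi(w_sv(X_s)r_s)-\sum_{s\le t}w_sv(X_s)f(X_s)\Big|.\tag{9}$$

**Accuracy under a blind policy.** While $M_t\le T^2$, we have $2^i\le6HT^3$. So all tests lie in a fixed family of at most $|\mathcal F|^2\log_2(12HT^3)$ functions. Apply Lemma A.5 to each of them, with $a_s=w_sv(X_s)$. The total failure probability is at most $\delta/K$.

A test at time $t$ has $|a_s|\le\kappa$ for $s\le t$, by the definition of $D_s$. It also has $\|v\|_t\le1/h_t$, so $A_t\le H$ as in (6). An admissible corruption changes the clipped sum by at most $\kappa C\le H$. Thus (9) is at most $5H$ at $f^*$, and hence also at $\hat f_t$.

Let $x=\|\hat f_t-f^*\|_t$. The test for the pair $(\hat f_t,f^*)$ gives $x^2\le20Hh_t\sqrt{1+x^2}$. Therefore $x\le20Hh_t+1\le\beta_t$, for all admissible $c$.

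**Regret.** Round $\hat f_t$ to $\bar f_t$ by Lemma D.1, starting from any $\bar f_0\in\mathcal F$. Play
$$X_t=\arg\max_{x\in\mathcal X_t}\big\{\bar f_{t-1}(x)+2\Gamma\beta_{t-1}D_t(x)\big\}.$$
By Lemma A.2, with probability at least $1-\delta$, every admissible run with $M_T\le T^2$ has $\|\bar f_t-f^*\|_t\le\Gamma\beta_t$ for all $t$. The bonus then dominates $|\bar f_{t-1}(x)-f^*(x)|$.

The three-case argument of Appendix B applies with $z_t=w_tD_t(X_t)^2$, with $d_{\mathcal F}$ in place of $J$, and with $2\Gamma$ in place of $\Gamma$. It gives
$$\mathrm{Reg}(T;c)\le2d_{\mathcal F}+400\Gamma\Big(\sqrt{d_{\mathcal F}}\,H^{1-1/p}M_T^{1/p}+d_{\mathcal F}(C+4H)\Big),$$
which is the claimed bound. ∎
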